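# Demand Shocks in Newsvendor Networks: A Range-Free Algorithm and the Price of a Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm stocks $N$ locations, observes demand, and then transships. We ask what a demand shock must cost when nothing is known about demand, not even its range. We assume divisible stock, no carry-over, and costs that leave a fixed margin against arbitrage. For any chosen $\varepsilon\in(0,1]$, we give a deterministic algorithm whose mismatch cost on every demand sequence is at most $1+\varepsilon$ times that of any ordering plan, plus $O(\varepsilon^{-1}\log(2N/\varepsilon))$ times the plan's movement, measured in transportation cost. For $1/N\le\varepsilon\le1/32$ this order is optimal, already in the plane with Manhattan shipping costs and location-dependent purchase costs. If shipping costs grow like distance to a power $\alpha<1$, the dependence on $N$ disappears. For fixed small $\varepsilon$ and $1/2\le\alpha\le1$, the worst-case price of a shock in the Euclidean plane is $\Theta(\min\{\log N,1/(1-\alpha)\})$.

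**Keywords:** *Newsvendor Networks; Transshipment; Demand Shocks; Weighted Majority; Distribution-Free Ordering; Lower Bounds.*

## 1 Introduction and Motivation

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) showed that a newsvendor can follow demand shocks without a demand model. The mismatch cost of their algorithm, WMNS, is at most a multiple of the cost of the best piecewise-constant plan, plus a fixed charge per shock and a discretization term. Their theorem concerns one location. It requires zero salvage value and a known demand range, and they identify the range as the main obstacle to implementation.

Their examples suggest a larger question. When a competitor opens nearby, a few stores in a chain are affected. Because stores share stock, the best orders change at other stores too, and there is no critical fractile formula for the new orders. Can the chain adjust at a cost proportional to the size of that change? Does the adjustment become harder as the chain grows?

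We answer these questions with a guarantee of the form

$$\text{cost of the algorithm}\le(1+\varepsilon)\times\text{cost of any plan}+b\times\text{movement of that plan}.$$

We call $b$ the *shock price*. The guarantee involves no demand range, horizon, or additive constant. Throughout, demand is fully observed, stock is divisible and lasts one period, and the costs have a positive margin $\gamma$, defined in Section 3. For fixed $\gamma$, our results are as follows.

1. **Every network has a logarithmic shock price.** Exponential smoothing, corrected by one multiplicative weight per shipping lane, achieves $b=O(\varepsilon^{-1}\log(2N/\varepsilon))$. Orders may be subject to any convex constraint, such as a budget. The result extends to any linear recourse problem with reversible activities. The best bound we know how to obtain from earlier work is $O(N/\varepsilon)$.
2. **The logarithm is necessary, even on a map.** For $\varepsilon\le1/32$, some planar networks with Manhattan shipping costs and location-dependent purchase costs require $b=\Omega(\varepsilon^{-1}\log N)$.
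3. **Tapering freight rates remove it.** If shipping costs are Euclidean distance to a fixed power $\alpha<1$, in fixed dimension, then $b$ can be independent of $N$. In the plane, for fixed small $\varepsilon$, we determine the order of the transition as $\alpha$ approaches one.
4. **Without a logarithmic price, learning can be worthless.** With symmetric costs and unconstrained orders, repeating yesterday's demand has factor two and shock price one. In the worst case over networks, every fixed factor below two requires $b=\Omega(\log N)$.

We also obtain an expected-profit bound. For independent, identically distributed demand with a finite mean, it shows that $O(\varepsilon^{-2}\log(2N/\varepsilon))$ observations suffice to stock a network within a factor $1+\varepsilon$ of the optimal expected mismatch cost.

## 2 Literature Review

Section 2.1 covers the inventory literature. Section 2.2 covers the closest algorithmic results and the techniques we borrow.

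### 2.1 Newsvendor Networks with Incomplete Demand Information

The transshipment problem goes back to Krishnan and Rao (1965), and Van Mieghem and Rudi (2002) develop the wider theory of newsvendor networks. Foussoul and Goyal (2024) study distributionally robust stocking on a metric, and Fafe and Goyal (2026) give a stocking heuristic. Neither concerns demand shocks. For a related repositioning problem with censored demand, Jiang, Sun, and Shen (2025) obtain additive regret $O(N^{2.5}\sqrt T)$ over $T$ periods.

At a single location, shifting demand is studied by Lugosi, Markakis, and Neu (2017), Chen, Lyu, Yuan, and Zhou (2025), and Amiri, Sinclair, and Udenio (2026). These papers allow censoring, which we do not. Their guarantees are additive and use a bounded range of orders.

Levi, Roundy, and Shmoys (2007) prove distribution-free relative-error sampling bounds for one stationary newsvendor. The schemes of Shmoys and Swamy (2006) for two-stage problems use a number of samples polynomial in the problem size.

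### 2.2 Expert Advice and Online Algorithms

Shifting bounds originate with Littlestone and Warmuth (1994). Herbster and Warmuth (2001) extend them to linear predictors in a bounded set. Jacobsen and Cutkosky (2022) allow unbounded domains, with bounds that depend on the horizon and on the comparator's distance from a fixed origin.

The closest range-free result is due to Sellke (2020). In any $N$-dimensional norm, his functional Steiner point is 1-competitive in service cost and $N$-competitive in movement. Weighting movement by order $N/\varepsilon$ and acting one period late gives a guarantee of our form with $b=O(N/\varepsilon)$. For networks with a fixed margin, we improve the dependence on $N$ exponentially and show that no further improvement is possible.

Our weights follow Kivinen and Warmuth (1997), in the linear form of Cesa-Bianchi, Mansour, and Stoltz (2007). We handle constraints with a distance penalty, as Cutkosky and Orabona (2018) do. Section 3.2 uses randomly shifted grids with hubs, in the manner of Arora (1998). The device of following coin-toss majorities down a tree comes from Ben-David, Pál, and Shalev-Shwartz (2009). The steps specific to this paper are the truncation argument that removes the range, the decomposition for tapering rates, and the planar hard instance.

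## 3 Algorithm Description and Theoretical Bounds

In period $t$ the firm orders $q_t$ from a nonempty closed convex set $Q\subseteq\mathbb R_+^N$ and then observes demand $d_t\in\mathbb R_+^N$. The selling price is $r$, the salvage value is $s$, and the stockout penalty is $c_u$. The purchase cost at location $i$ is $c_i$. After demand is seen, stock can be shipped at unit cost $\tau_{ij}$, where $\tau$ is a metric.

As in O'Neil et al., performance is the profit lost relative to ordering exactly the demand. We call this the *mismatch cost*. Put

$$R=\frac{r+c_u-s}{2}>0,\qquad \psi_i=c_i-\frac{r+c_u+s}{2}.$$

Three kinds of activities close the gap $x=d_t-q_t$. With $e_i$ the unit vectors, they are as follows.

| Activity | Vector $a$ | Cost $\kappa_a$ |
|---|---|---|
| Lose sales at $i$ | $e_i/R$ | $(r+c_u-c_i)/R$ |
| Salvage at $i$ | $-e_i/R$ | $(c_i-s)/R$ |
| Ship from $i$ to $j$ | $(e_j-e_i)/\tau_{ij}$ | $(\tau_{ij}+c_i-c_j)/\tau_{ij}$ |

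Let $A$ be this set of $N(N+1)$ vectors, and define

$$\rho(x)=\min\Big\{\sum_a\kappa_ay_a:\sum_ay_aa=x,\ y\ge0\Big\},\qquad \|x\|=\min\Big\{\sum_ay_a:\sum_ay_aa=x,\ y\ge0\Big\}. \tag{1}$$

The norm $\|x\|$ is the cost of transporting $x$, when an outside node $0$ at distance $R$ from every location absorbs any imbalance. Since $\kappa_a=1-\psi\cdot a$, we have

$$\rho(x)=\|x\|-\psi\cdot x. \tag{2}$$

By the triangle inequality, some optimal solution ships only from surpluses to shortages, loses sales only at shortages, and salvages only at surpluses. It is therefore physically feasible, and the mismatch cost is $\rho(d_t-q_t)$.

The network has *margin* $\gamma\in(0,1]$ if every $\kappa_a\ge\gamma$. This says that unit underage and overage costs are at least $\gamma R$, and that $|c_i-c_j|\le(1-\gamma)\tau_{ij}$.

Our algorithm needs less structure. A *recourse system* is any finite set $A=-A$ spanning $\mathbb R^N$, with costs $\kappa_a\ge\gamma$ scaled so that $\kappa_a+\kappa_{-a}=2$. The function $\rho$ in (1) is then subadditive and positively homogeneous, and

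$$\gamma\|x\|\le\rho(x),\qquad \rho(x)+\rho(-x)\le2\|x\|. \tag{3}$$

A division into *blocks* is a partition of $A$ into symmetric sets $A_k$ whose spans form a direct sum. Each $x$ then has unique components $x^k$, and both $\rho$ and $\|\cdot\|$ are sums over components. Taking a single block is always allowed.

**Definition 1** *Fix an initial guess $u_0\in\mathbb R^N$. An ordering rule tracks with factor $C$ and shock price $b$ if, for every $T$, every demand sequence, and every plan $u_1,\dots,u_T\in Q$,*

$$\sum_{t=1}^T\rho(d_t-q_t)\le C\sum_{t=1}^T\rho(d_t-u_t)+b\sum_{t=1}^T\|u_t-u_{t-1}\|.$$

*For a randomized rule, the left side is replaced by its expectation on each fixed sequence.*

The plan may be chosen with full hindsight. We call our algorithm Weighted Majority for Networks, or WMNet.

**Algorithm WMNet**

**Step 1. Initialize.** Let every block have at most $J$ activities. Set

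$$\eta=\gamma\varepsilon/15,\qquad G=7\ln(J/\eta),\qquad \lambda=\eta^2/G.$$

Start with smoothed demand $m_1=u_0$, weights $w_{1,a}=0$, and block scales $\sigma_0^k=0$.

Repeat Steps 2 and 3 in each period $t$.

**Step 2. Order.** Form the proposal $p_t=m_t+\sum_aw_{t,a}a$. Order any $q_t\in\arg\min_{q\in Q}\rho(p_t-q)$.

**Step 3. Observe demand and update.** Take a subgradient $g_t$ at $p_t$ of the convex function

$$f_t(p)=\rho(d_t-p)+\min_{q\in Q}\rho(p-q).$$

With $x_t=d_t-m_t$, set

$$m_{t+1}=m_t+\lambda x_t,\qquad \sigma_t^k=(1-\lambda)\sigma_{t-1}^k+\lambda\|x_t^k\|,$$

$$w_{t+1,a}=(1-\eta\,g_t\cdot a-\eta^2)\,w_{t,a}+\eta^2\sigma_t^k/J\qquad(a\in A_k).$$

If $Q$ is a polyhedron, each period requires three linear programs and their dual solutions.

### 3.1 Shocks of Arbitrary Size

Each activity acts as an expert who recommends a correction to the smoothed demand. As in WMNS, weights are kept from becoming too small. Here the floor is proportional to recent forecast errors, so it rises automatically after a large shock. Proofs of the theorems and lemmas are in the appendices.

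**Theorem 1** *Consider a recourse system with margin $\gamma$ and at most $J$ activities per block. For every $\varepsilon\in(0,1]$, WMNet tracks with factor $1+\varepsilon$ and shock price*

$$b=\frac{1470}{\gamma\varepsilon}\ln\frac{15J}{\gamma\varepsilon}.$$

*For every transshipment network one may take $J=N(N+1)$.*

We have not optimized the constant. For $N=1$, take the plan to be the best piecewise-constant plan. This gives a bound of the type proved for WMNS, with salvage allowed and with no range or discretization term.

The number of blocks does not appear in the bound, even when $Q$ couples them. We use this next.

### 3.2 Tapering Freight Rates

Suppose the locations are distinct points $z_i\in\mathbb R^D$, with $\tau_{ij}=|z_i-z_j|^\alpha$ for the Euclidean distance and some $0<\alpha<1$. Longer trips then cost less per mile. Such a network can be approximated by one that has small blocks.

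**Lemma 1** *For every integer $K\ge1$, there is a random symmetric spanning subset $H\subseteq A$, with at most $2^{2KD+1}$ activities per block, whose norm satisfies*

$$\|x\|\le\|x\|_H,\qquad \mathbb E\|x\|_H\le\Big(1+\frac{9D}{K\alpha(1-\alpha)}\Big)\|x\|\qquad\text{for all }x.$$

Running WMNet on $H$ removes the dependence on network size.

**Theorem 2** *On such a network with margin $\gamma$, for every $\varepsilon\in(0,1]$, a deterministic rule tracks with factor $1+\varepsilon$ and shock price*

$$b=O\Big(\frac{D^2}{\gamma^2\varepsilon^2\alpha(1-\alpha)}\Big).$$

*The implied constant is absolute. A single run of WMNet on one random $H$ achieves the same guarantee in expectation.*

### 3.3 Expected Regret Bounds

O'Neil et al. evaluate WMNS against PERFECT, the optimal rule that knows the current demand distribution. They leave an analysis in expectation for future work. Our bounds supply one for WMNet.

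**Corollary 1** *Use either rule above, with its shock price $b$. Let demands be independent over time, with finite means.*

*(i) Suppose there are $k$ successive regimes with optimal orders $q^{(1)},\dots,q^{(k)}$, and put $q^{(0)}=u_0$. The expected profit shortfall from PERFECT is at most*

$$\varepsilon\cdot\mathbb E[\text{mismatch cost of PERFECT}]+b\sum_{i=1}^k\|q^{(i)}-q^{(i-1)}\|.$$

*(ii) In a single regime, $1+\lceil b/(\gamma\varepsilon)\rceil$ samples yield an order whose expected mismatch cost is at most $1+2\varepsilon$ times the optimum.*

For (i), take expectations in Definition 1. For (ii), use the first sample as $u_0$ and average the next $T$ orders. If $q^*$ is optimal with expected cost $V$, then (3) gives $\mathbb E\|q^*-u_0\|\le V/\gamma$. By convexity, the average order has expected cost at most $(1+\varepsilon+b/(\gamma T))V$.

## 4 Hard Instance Design and Results

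### 4.1 Instance Design

We test the bounds against instances that are hard for every rule. In this section $Q=\mathbb R_+^N$.

Call $\xi\in\mathbb R^N$ *admissible* if $|\xi_i|\le R$ and $|\xi_i-\xi_j|\le\tau_{ij}$ for all $i,j$. We construct demands for which some admissible vector has conditional mean $\psi$. This gives a lower bound on cost that does not depend on the order placed.

**Lemma 2** *Let $(d_t,\xi_t)_{t\le T}$ be a finitely supported random sequence, with $\xi_t$ admissible and $\mathbb E[\xi_t\mid d_1,\dots,d_{t-1}]=\psi$. Let $u\in Q$ be a function of the whole sequence, with any two of its possible values within distance $2$. Every rule that tracks with factor $C$ and shock price $b$ satisfies*

$$2b\ge\mathbb E\sum_t(\xi_t-\psi)\cdot d_t-C\,\mathbb E\sum_t\rho(d_t-u).$$

*This holds for randomized rules, even if they know the demand range and are allowed an additive constant in Definition 1.*

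### 4.2 Results

**Effect of Network Size and Freight Rates**

**Theorem 3** *Let $0<\varepsilon\le1/32$. In each case below, if $n\ge1$, there is a planar network with at most $N$ locations, location-dependent purchase costs, and margin $1/2$, on which factor $1+\varepsilon$ requires*

$$b\ge\frac{n}{1024\,\varepsilon}.$$

*(i) Shipping cost is Manhattan distance, and $n=\lfloor\log_8(N/3)\rfloor$.*

*(ii) Shipping cost is Euclidean distance to the power $\alpha\in(0,1]$, and*

$$n=\left\lfloor\frac{\min\{\ln(N/3),\ \varepsilon/(4(1-\alpha))\}}{\ln(5/\varepsilon)}\right\rfloor,$$

*where the second entry of the minimum is infinite when $\alpha=1$.*

The instance consists of many parallel streets, along which cheap and expensive locations alternate. Buying at the cheap locations pays only if shipments would pass along that street anyway. A long shipment can detour to any of many nearby streets at little cost, so it reveals little about which street will matter later. One fixed plan therefore benefits through $n$ successive scales, while an online rule must learn each scale in turn.

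**Effect of Accepting a Larger Factor**

Suppose $\psi=0$, so purchase costs are uniform and underage and overage costs are equal. By the triangle inequality, the rule $q_t=d_{t-1}$, started from $u_0\in Q$, has factor $2$ and shock price $1$. Any fixed improvement in the factor brings back the logarithm.

**Theorem 4** *Let $1\le C<2$, $B=\lceil4/(2-C)\rceil$, and $N\ge3B$. There is a network with at most $N$ locations, $\psi=0$, and shipping costs in $\{1,2\}$, on which factor $C$ requires*

$$b\ge\frac{2-C}{4}\lfloor\log_B(N/3)\rfloor.$$

### 4.3 Summary of Results

**Corollary 2** *Consider networks with at most $N\ge2$ locations and margin $1/2$, and let $0<\varepsilon\le1/32$. The optimal worst-case shock price for factor $1+\varepsilon$ is as follows.*

| Networks | Conditions | Shock price |
|---|---|---|
| All metrics | $N\ge1/\varepsilon$ | $\Theta(\varepsilon^{-1}\log N)$ |
| Manhattan plane | $N\ge1/\varepsilon$ | $\Theta(\varepsilon^{-1}\log N)$ |
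| Euclidean plane, exponent $\alpha$ | $\varepsilon$ fixed, $1/2\le\alpha\le1$ | $\Theta(\min\{\log N,1/(1-\alpha)\})$ |

This combines Theorems 1–3. When $n<1$ in the last row, we use the bound $b\ge1$. To see it, take one location with $\psi=0$, fair-coin demands in $\{0,1\}$, and the plan $u_t=d_t$. The rule pays at least $R/2$ per period in expectation, which equals the plan's expected movement per period.

## 5 Concluding Remarks

A newsvendor network with a positive margin can follow arbitrary demand to within any factor above one, without knowing the demand range. A shock then costs an amount proportional to the change in the plan. The worst-case multiplier is logarithmic in the size of the network, and tapering freight rates make it independent of size.

Several questions remain open. First, our planar hard instances use location-dependent purchase costs and many distance scales. With uniform purchase costs and linear freight rates, we have no lower bound that grows with $N$. Second, we have not determined the best dependence on $\gamma$, which matters at high salvage values, or on $\varepsilon$ in Theorem 2. Third, WMNet uses uncensored demand and a preselected $\varepsilon$. Finally, we report no simulations, and our conservative parameters would need tuning in practice.

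## References

Amiri, N. H., S. R. Sinclair, and M. Udenio (2026): "Non-stationary inventory control with lead times," arXiv:2602.05799.

Arora, S. (1998): "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, 45(5).

Ben-David, S., D. Pál, and S. Shalev-Shwartz (2009): "Agnostic online learning," in *COLT*.

Cesa-Bianchi, N., Y. Mansour, and G. Stoltz (2007): "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 66.

Chen, X., J. Lyu, S. Yuan, and Y. Zhou (2025): "Learning when to restart: Nonstationary newsvendor from uncensored to censored demand," arXiv:2509.18709.

Cutkosky, A., and F. Orabona (2018): "Black-box reductions for parameter-free online learning in Banach spaces," in *COLT*.

Fafe, S., and V. Goyal (2026): "Multi-location newsvendor: An interpretable inventory policy," arXiv:2611.28596.

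Foussoul, A., and V. Goyal (2024): "Distributionally robust newsvendor on a metric," arXiv:2410.12134.

Herbster, M., and M. K. Warmuth (2001): "Tracking the best linear predictor," *Journal of Machine Learning Research*, 1.

Jacobsen, A., and A. Cutkosky (2022): "Parameter-free mirror descent," in *COLT*.

Jiang, H., C. Sun, and Z.-J. M. Shen (2025): "Spatial supply repositioning with censored demand data," arXiv:2501.19208.

Kivinen, J., and M. K. Warmuth (1997): "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, 132(1).

Krishnan, K. S., and V. R. K. Rao (1965): "Inventory control in N warehouses," *Journal of Industrial Engineering*, 16.

Levi, R., R. O. Roundy, and D. B. Shmoys (2007): "Provably near-optimal sampling-based policies for stochastic inventory control models," *Mathematics of Operations Research*, 32(4).

Littlestone, N., and M. K. Warmuth (1994): "The weighted majority algorithm," *Information and Computation*, 108(2).

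Lugosi, G., M. G. Markakis, and G. Neu (2017): "On the hardness of inventory management with censored demand data," arXiv:1710.05739.

O'Neil, S., X. Zhao, D. Sun, A. Chaudhary, and J. C. Wei (2008): "Coping with demand shocks: A distribution-free algorithm for solving newsvendor problems with limited demand information," Working paper, University of Notre Dame.

Sellke, M. (2020): "Chasing convex bodies optimally," in *SODA*.

Shmoys, D. B., and C. Swamy (2006): "An approximation scheme for stochastic linear programming and its application to stochastic integer programs," *Journal of the ACM*, 53(6).

Van Mieghem, J. A., and N. Rudi (2002): "Newsvendor networks: Inventory management and capacity investment with discretionary activities," *Manufacturing & Service Operations Management*, 4(4).

## A Proof of Theorem 1

We first show that one weight can follow any sequence that stays within a fixed multiple of its floor. We then replace the plan by such sequences, at little cost.

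**One weight.** Let $0<\eta\le1/10$, $F\ge\eta^{-2}$, $|g_t|\le2$, and $\nu_t\ge0$. Suppose

$$w_1=0,\qquad w_{t+1}=(1-\eta g_t-\eta^2)w_t+\nu_t.$$

We claim that if $\phi_0=0$ and $0\le\phi_t\le F\nu_t$, then

$$\sum_tg_t(w_t-\phi_t)\le\frac1\eta\sum_t\nu_t+6\eta\sum_t\phi_t+\Big(\frac{\ln F}{\eta}+2\Big)\sum_t|\phi_t-\phi_{t-1}|. \tag{4}$$

Let $\Phi(\phi,w)=\phi\ln(\phi/w)-\phi+w\ge0$, with $\Phi(0,w)=w$. Put $z_t=\eta g_t+\eta^2$, so $|z_t|\le2.1\eta$. We have $w_{t+1}\ge(1-z_t)w_t$ and $w_{t+1}\ge\phi_t/F$, so all values of $\Phi$ below are finite. Since $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,

$$\begin{aligned}\Phi(\phi_{t-1},w_{t+1})-\Phi(\phi_{t-1},w_t)&\le\nu_t-z_tw_t+(z_t+z_t^2)\phi_{t-1}\\&\le\nu_t-\eta g_t(w_t-\phi_{t-1})-\eta^2w_t+6\eta^2\phi_{t-1}.\end{aligned} \tag{5}$$

Next, with $\Delta=|\phi_t-\phi_{t-1}|$,

$$\Phi(\phi_t,w_{t+1})-\Phi(\phi_{t-1},w_{t+1})\le\Delta\ln F+w_{t+1}/F. \tag{6}$$

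If $\phi$ increases, (6) holds because $\partial_\phi\Phi=\ln(\phi/w_{t+1})\le\ln F$. If it decreases, the left side is at most

$$\int_0^\Delta\ln(w_{t+1}/y)\,dy=\Delta+\Delta\ln(w_{t+1}/\Delta).$$

Applying $\ln v\le v-1$ with $v=w_{t+1}/(F\Delta)$ gives (6).

Sum (5) for $t\le T$ and (6) for $t<T$. The left sides total $\Phi(\phi_{T-1},w_{T+1})\ge0$. The terms $-\eta^2w_t$ absorb the terms $w_{t+1}/F$. Divide by $\eta$, and replace $\phi_{t-1}$ by $\phi_t$ in the linear term at a cost of at most $2|\phi_t-\phi_{t-1}|$. This proves (4).

**Representing the plan.** Write

$$L=\sum_t\rho(d_t-u_t),\qquad L'=\sum_t\|d_t-u_t\|,\qquad P=\sum_t\|u_t-u_{t-1}\|.$$

Set $d_0=m_0=u_0$ and $v_t=u_t-m_t$. Then $v_0=0$ and

$$v_t=(1-\lambda)v_{t-1}+\big[(u_t-u_{t-1})-\lambda(d_{t-1}-u_{t-1})\big].$$

Let $\pi_t\in\mathbb R_+^A$ attain the norm of the bracket in (1). Define $y_0=0$ and $y_t=(1-\lambda)y_{t-1}+\pi_t$, so that $v_t=\sum_ay_{t,a}a$. Write $|\cdot|$ for the $\ell_1$ norm of a coefficient vector, and put $Z=\sum_t|\pi_t|$. Then

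$$Z\le P+\lambda L',\qquad |y_T|+\lambda\sum_{t<T}|y_t|=Z,\qquad \sum_t|y_t|\le Z/\lambda. \tag{7}$$

Since $x_t=(d_t-u_t)+v_t$, we also have

$$\sum_{t,k}\sigma_t^k\le\sum_t\|x_t\|\le L'+Z/\lambda. \tag{8}$$

**Truncating the plan.** Fix a block and suppress its index. Put $M_0=0$ and

$$M_t=\min\Big\{|y_t|,\ \max\{(1-\lambda)M_{t-1},\ \|x_t\|/\eta\}\Big\}.$$

Let $\theta_t=M_t/|y_t|$, with $\theta_t=1$ if $y_t=0$, and let $\phi_t=\theta_ty_t$. We need three properties.

*Size.* Induction using the recursion for $\sigma_t$ gives $|\phi_t|=M_t\le\sigma_t/(\lambda\eta)$.

*Movement.* Because $|y_t|\ge(1-\lambda)|y_{t-1}|$, we have $M_t\ge(1-\lambda)M_{t-1}$. Also

$$\phi_{t-1}-\phi_t=(\theta_{t-1}-(1-\lambda)\theta_t)\,y_{t-1}-\theta_t\pi_t.$$

The positive coordinates of this vector sum to at most

$$(M_{t-1}-M_t+\theta_t|\pi_t|)^+\le\lambda|y_{t-1}|+|\pi_t|.$$

Total variation equals twice the total decrease plus the final mass. Summing over blocks and using (7) gives

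$$\sum_t|\phi_t-\phi_{t-1}|\le4Z. \tag{9}$$

*Cost.* For $\theta\in[0,1]$, convexity, the inequality $\rho(-v)\le\rho(x-v)+\rho(-x)$, and (3) give

$$\rho(x-\theta v)+\rho(-(1-\theta)v)\le\rho(x-v)+2(1-\theta)\|x\|.$$

In any block where $\theta_t<1$, we have $\|x_t\|\le\eta|y_t|$. Let $\tilde u_t=m_t+\sum_a\phi_{t,a}a$, using all blocks. Take $q=u_t$ in the definition of $f_t$ and add over blocks to obtain

$$f_t(\tilde u_t)\le\rho(d_t-u_t)+2\eta|y_t|. \tag{10}$$

**Combining the bounds.** Subadditivity gives $\rho(d_t-q_t)\le f_t(p_t)$. It also gives $f_t(p+a)-f_t(p)\le\rho(-a)+\rho(a)\le2$ for every $a\in A$. Hence $|g_t\cdot a|\le2$.

Apply (4) to each activity $a\in A_k$, with $\nu_t=\eta^2\sigma_t^k/J$ and

$$F=\frac{J}{\lambda\eta^3}=\frac{JG}{\eta^5}.$$

The size property gives $\phi_{t,a}\le F\nu_t$. With $X=\ln(J/\eta)\ge1$, we have $\ln F\le5X+\ln(7X)\le G$. Convexity of $f_t$ and (7)–(10) now yield

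$$\sum_t\rho(d_t-q_t)\le L+\frac{2\eta Z}{\lambda}+\eta\Big(L'+\frac Z\lambda\Big)+\frac{6\eta Z}{\lambda}+4\Big(\frac G\eta+2\Big)Z.$$

Since $\eta/\lambda=G/\eta\ge8$, the right side is at most

$$L+\eta L'+\frac{14G}{\eta}Z\le L+15\eta L'+\frac{14G}{\eta}P.$$

Substituting $L'\le L/\gamma$ and $\eta=\gamma\varepsilon/15$ proves the theorem. ∎

## B Proof of Lemma 1

**Construction.** Let $j^*$ be the least integer with $2^{j^*}\ge\sqrt D\,(2R)^{1/\alpha}$. Choose $j_0$ uniformly from $\{j^*,\dots,j^*+K-1\}$, and *select* the levels $j_0,j_0-K,j_0-2K,\dots$. Each level below $j^*$ is selected with probability $1/K$.

Independently, shift the nested dyadic grids by a uniform vector in $[0,2^{j^*+K})^D$. Cells at level $j$ have side $2^j$. Shipping within such a cell costs at most $\Delta_j=(\sqrt D\,2^j)^\alpha$. Two points with difference $z$ lie in different cells with probability at most $\min\{1,\sqrt D\,|z|2^{-j}\}$.

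The *hub* of a nonempty cell is its lowest-numbered location. For each nonempty cell at a selected level $j$, form a group from the hubs of its nonempty subcells at level $j-K$. This group contains the cell's own hub. If $j=j_0$, add the outside node $0$. Let $H$ contain all activities within groups, ignoring groups with one node.

These activities connect every location to node $0$, so they span $\mathbb R^N$. The activities of a group with $h$ nodes span $h-1$ dimensions. Summing over the tree of cells, whose cells eventually hold one location each, these dimensions total $N$. The groups are therefore blocks. Each has at most $(2^{KD}+1)2^{KD}\le2^{2KD+1}$ activities. Since $H\subseteq A$, we have $\|x\|\le\|x\|_H$.

**Distances.** A location reaches its hub at a selected level $j$ at cost at most the sum of $\Delta_{j'}$ over selected $j'\le j$. We use the inequality $1-2^{-v}\ge v/2$ on $[0,1]$ to bound geometric sums. The expected distance in $H$ from a location to node $0$ is at most

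$$R+\frac1K\sum_{j<j^*}\Delta_j\le R\Big(1+\frac{4D}{K\alpha}\Big).$$

Now take two locations with difference $z$ and $\tau=|z|^\alpha\le2R$. Let $S$ be the sum of $\Delta_j$ over the selected levels $j<j_0$ that separate them.

If they share a cell at level $j_0$, route through their hubs at the highest selected level that separates them. These hubs belong to one group, and the route costs at most $\tau+4S$. Otherwise route through node $0$, at cost at most $2R+2S$.

Splitting the following sum at $2^j=\sqrt D\,|z|$ gives

$$\mathbb ES\le\frac1K\sum_{j\in\mathbb Z}\min\{1,\sqrt D\,|z|2^{-j}\}\Delta_j\le\frac{2D\tau}{K\alpha(1-\alpha)}.$$

The probability of separation at level $j_0$ is at most

$$\frac1K\sum_{j\ge j^*}\sqrt D\,|z|2^{-j}\le\frac{2|z|}{K(2R)^{1/\alpha}}\le\frac{\tau}{KR}.$$

The expected route cost is therefore at most

$$\tau\Big(1+\frac{8D}{K\alpha(1-\alpha)}+\frac2K\Big)\le\tau\Big(1+\frac{9D}{K\alpha(1-\alpha)}\Big).$$

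An optimal flow for $\|x\|$ uses no lane longer than $2R$. Rerouting each of its edges proves the lemma. ∎

## C Proof of Theorem 2

Apply Lemma 1 with $K=\lceil27D/(\gamma\varepsilon\alpha(1-\alpha))\rceil$. The system $H$ has margin $\gamma$. Its mismatch cost $\rho_H(x)=\|x\|_H-\psi\cdot x$ satisfies

$$\rho(x)\le\rho_H(x),\qquad \mathbb E\rho_H(x)\le\rho(x)+\frac{\gamma\varepsilon}{3}\|x\|\le\Big(1+\frac\varepsilon3\Big)\rho(x).$$

Run WMNet on $H$ with accuracy $\varepsilon/3$ and $J=2^{2KD+1}$, and take expectations in Theorem 1. The factor is $(1+\varepsilon/3)^2\le1+\varepsilon$. The shock price is $O(KD/(\gamma\varepsilon))$, as claimed.

For a deterministic rule, simulate WMNet on each of the finitely many possible sets $H$ and order the probability-weighted average. Convexity of $Q$ and $\rho$ preserves the guarantee. ∎

## D Proof of Lemma 2

An admissible $\xi$ has $\xi\cdot a\le1$ for every activity, so $\xi\cdot x\le\|x\|$. By (2),

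$$\rho(d_t-q_t)\ge(\xi_t-\psi)\cdot(d_t-q_t).$$

The order depends only on earlier demands and independent randomness, so $\mathbb E[(\xi_t-\psi)\cdot q_t]=0$.

Concatenate independent copies of the sequence, and let the plan use each copy's own $u$. The plan moves at most $2$ between copies. Take expectations in Definition 1, divide by the number of copies, and let that number grow. The initial movement and any additive constant vanish in the limit. ∎

## E Proof of Theorem 3

**The network.** Take $B=4$ in case (i) and $B=\lceil1+2/\varepsilon\rceil$ in case (ii). Put $\ell_j=B^{-j}$ for $j\le n$, and $\ell_*=\ell_n/2$. Each $\omega\in\{0,1\}^n$ defines a horizontal street at height

$$h(\omega)=2\sum_{j=1}^n\omega_j\ell_j.$$

Its locations have horizontal coordinates $0,\ell_*,2\ell_*,\dots,1$. The number of locations is $2^n(2B^n+1)\le3(2B)^n\le N$, where we use $2B\le5/\varepsilon$ in case (ii).

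A *level-$j$ band* consists of the streets with a given prefix of length $j$. Its thickness is $H_j\ell_j$, where $H_j\le2/(B-1)\le2/3$. Distinct level-$j$ bands are at vertical distance at least $4\ell_j/3$.

Define the triangular wave $W_\ell(x)=\operatorname{dist}(x,2\ell\mathbb Z)-\ell/2$, which has slopes $\pm1$. Set

$$\psi_{(x,h)}=\tfrac12W_{\ell_*}(x),\qquad c_i=2+\psi_i,\qquad r=3,\quad s=1,\quad c_u=0.$$

Then $R=1$, and the network has margin $1/2$.

Divide $[0,1]$ into intervals of length $\ell$. Each has one endpoint at an odd multiple of $\ell$ and one at an even multiple. Define

$$X_\ell(h,h')=\sum_{\text{intervals}}\big(e_{(\text{odd endpoint},\,h')}-e_{(\text{even endpoint},\,h)}\big).$$

Its entries lie in $[-2,2]$.

**The demands and the plan.** Let $\mu=\lfloor1/(32\varepsilon)\rfloor\ge1/(64\varepsilon)$. There are $n$ stages of $\mu^2$ periods each. At the start of stage $j$, the digits $\omega_1,\dots,\omega_{j-1}$ have been fixed.

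In each period, draw a fair bit $\chi$ and an independent fair sign $\zeta$. Call the band with prefix $(\omega_1,\dots,\omega_{j-1},\chi)$ *active*, and let $h^-$ and $h^+$ be its lowest and highest streets. The demand is

$$d=2\cdot\mathbf1+\zeta X,\qquad X=X_{\ell_j}(h^-,h^+).$$

At the end of the stage, let $\omega_j$ be the majority bit, with ties going to $0$.

The constant plan is

$$u=2\cdot\mathbf1-U,\qquad U=X_{\ell_*}(h(\omega),h(\omega)).$$

Both $d$ and $u$ are nonnegative. We have $\psi\cdot U=1/2$. Also $\psi\cdot X=0$, because the entries of $X$ sum to zero and lie at even multiples of $\ell_*$.

**The rule's cost.** Define $\xi$ as follows.

- On the active band, use $\zeta\big(W_{\ell_j}(x)+h-\tfrac12(h^-+h^+)\big)$ in case (i), and $\zeta W_{\ell_j}(x)$ in case (ii).
- On the band with prefix $(\omega_1,\dots,\omega_{j-1},1-\chi)$, use $2\psi$.
- On all other streets, use $\psi$.

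On each of these three sets, $\xi$ is 1-Lipschitz for the underlying distance. Its absolute value is at most $5\ell_j/6$ on the first set and at most $\ell_j/4$ on the others. The sets are at least $4\ell_j/3$ apart, so $\xi$ is 1-Lipschitz everywhere. Its values and their differences are at most one in absolute value. Since $\min\{1,v\}\le v^\alpha$, it is admissible for every $\alpha\le1$.

Averaging over $\chi$ and $\zeta$ gives $\mathbb E\xi=\psi$. Moreover,

$$\mathbb E[(\xi-\psi)\cdot d]=\begin{cases}1+H_j&\text{in case (i)},\\1&\text{in case (ii)}.\end{cases} \tag{11}$$

**The plan's cost.** First suppose shipping cost equals distance. Then $\|U\|\le1$ and $\|X\|\le1+H_j$. Thus in every period

$$\|\zeta X+U\|\le2+H_j.$$

If $\chi=\omega_j$, the street $h=h(\omega)$ lies in the active band. Moving the entries of $X$ vertically to this street costs at most $H_j$. What remains can be routed along the street at cost

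$$\int_0^1|\zeta W'_{\ell_j}(x)+W'_{\ell_*}(x)|\,dx=1.$$

The equality holds because the two slopes agree on exactly half of each interval of length $\ell_j$. In these periods, therefore, $\|\zeta X+U\|\le1+H_j$.

By (2), the plan pays at most $1+H_j-\tfrac12$ in majority periods and $1+H_j+\tfrac12$ in minority periods. Let $S$ be a sum of $\mu^2$ fair signs. Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\mu/2.$$

The plan's expected cost in stage $j$ is thus at most

$$\mu^2(1+H_j)-\mu/4. \tag{12}$$

**Case (i).** Any two possible plans are within distance $2$. By (11) and (12), each stage contributes at least $\mu/4-2\varepsilon\mu^2\ge\mu/8$ to Lemma 2. Hence $b\ge n\mu/16\ge n/(1024\varepsilon)$.

**Case (ii).** Here $H_j\le\varepsilon$. All distances are at least $\ell_*$, so raising them to the power $\alpha$ multiplies route costs by at most

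$$\ell_*^{-(1-\alpha)}\le\exp\big((1-\alpha)n\ln(2B)\big)\le e^{\varepsilon/4}\le1+\varepsilon/3.$$

The routes above cost at most $3$, so the plan pays at most $\varepsilon$ more per period. Each stage contributes at least

$$\mu^2-(1+\varepsilon)\big(\mu^2(1+2\varepsilon)-\mu/4\big)\ge(1+\varepsilon)\mu/4-4\varepsilon\mu^2\ge(1+2\varepsilon)\mu/8.$$

Possible plans are now within distance $2(1+\varepsilon/3)$. The proof of Lemma 2 applies with this number in place of $2$, and again gives $b\ge n\mu/16\ge n/(1024\varepsilon)$. ∎

## F Proof of Theorem 4

Take a complete $B$-ary tree of depth $n=\lfloor\log_B(N/3)\rfloor$. Put a store at each non-root node, and add one warehouse for each leaf. There are at most $3B^n\le N$ locations.

A warehouse is at distance $1$ from each store on its leaf's path to the root. All other distances are $2$, which makes this a metric. Take $r=4$, $c_i=2$, and $s=c_u=0$, so $R=2$ and $\psi=0$.

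Follow a uniformly random path down the tree. In period $t$, demand is one unit at the path's store at depth $t$. The plan that keeps one unit at the final leaf's warehouse pays $1$ per period. Any two such plans are within distance $2$.

In each period, let $v$ be the chosen child of the previous node. Define $\xi$ to be

- $2-2/B$ at $v$, and $-2/B$ at its siblings;
- $1-1/B$ at warehouses below $v$, and $-1/B$ at warehouses below its siblings;
- zero elsewhere.

All values are at most $2$ in absolute value and differ by at most $2$. Across pairs at distance $1$, they differ by at most $1$. Thus $\xi$ is admissible. It has conditional mean zero, and $\xi\cdot d_t=2-2/B$. Lemma 2 gives

$$2b\ge n(2-2/B-C)\ge n(2-C)/2.$$

This proves the theorem. ∎
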